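# Exact Scaling Laws for Precision in High-Dimensional Linear Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

The cost of low-precision training is often summarized by an effective model size, an effective data size and an additive error. Zhang, Tang, Liang and Zou (2026) bounded these quantities for quantized SGD in sketched linear regression. They assumed a commutativity condition and left matching bounds open. We prove matching bounds without that condition, allowing multiplicative and additive quantizers to be mixed. We then compute the leading constant of the excess risk as a joint function of model size, data size and the spectrum of the rounding noise. This gives closed formulas for the effective model size and, for Gaussian data, the effective data size. The law also covers coordinate-wise stochastic rounding to integer and floating-point grids.

## 1 Introduction

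Lowering the precision of training saves resources but degrades the trained model. Empirical scaling laws describe the damage either as a loss of parameters (Kumar et al., 2024) or as an extra term in the loss (Sun et al., 2025). Zhang et al. (2026) began the theory of such laws in sketched linear regression with a power-law spectrum.

Their Theorems 4.1–4.4 leave three gaps. First, they require the quantized and exact feature covariances to commute. Second, the upper and lower bounds differ polynomially, and the lower bounds show no loss of model size. Third, all bounds hide constant factors, whereas an effective size such as $0.9M$ is a statement about constants. We address all three.

**Our setting.** We use the model of Zhang et al. (2026). The covariate $x\in\mathbb R^p$, $p\le\infty$, has second moment $H$ with eigenvalues $\lambda_j\asymp j^{-a}$, $a>1$. The sketch $S\in\mathbb R^{M\times p}$ has independent $\mathcal N(0,1/M)$ entries. Starting from $v_0=0$, with independent samples $(x_t,y_t)$, we run
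$$
\tilde x_t=\mathcal Q_f\big(\mathcal Q_s(S)\mathcal Q_d(x_t)\big),\qquad
g_t=\mathcal Q_o\big(\mathcal Q_l(y_t)-\mathcal Q_a(\tilde x_t^\top\mathcal Q_p(v_{t-1}))\big),\qquad
v_t=v_{t-1}+\gamma g_t\tilde x_t .
$$
The output is $\bar v_N=\frac1N\sum_{t<N}v_t$. We study twice its expected excess risk,
$$
\mathcal E=\mathbb E\,\|S^\top\bar v_N-w^*\|_H^2 .
$$
Expectations are conditional on $S$ and include the prior on the target $w^*$.

**Notations.** We write $\|v\|_B^2=v^\top Bv$ and
$$
A=SHS^\top,\quad G=\mathbb E[\tilde x\tilde x^\top],\quad D=G-A,\quad \tau=\frac1{\gamma N},\quad c_a=\int_0^\infty\frac{du}{1+u^a}=\frac{\pi/a}{\sin(\pi/a)} .
$$
The symbols $\lesssim$ and $\asymp$ hide factors depending only on the constants in the assumptions. In asymptotic statements, limits, $o(\cdot)$ and $O(\cdot)$ are in probability over $S$.

**Our main results.** Let $\kappa$ and $\Delta$ measure the multiplicative and the additive error of the features (Section 3.1).

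- **Matching bounds (Theorem 4.1).** We determine the order of $\mathcal E$. The error terms compare as follows.

| | Earlier upper bound | Earlier lower bound | This paper |
|---|---|---|---|
| Multiplicative | $\kappa$ | $\kappa^2$ | $\asymp\kappa^2$ |
| Additive | $\Delta/(M^{-a}+\Delta)$ | $\Delta^2$ | $\asymp\Delta^{1-1/a}$ |
| Commutativity | assumed | assumed | not needed |

- **An exact law (Theorem 4.4).** The leading constant is determined by one scalar equation involving the spectral distribution of the rounding noise.
- **Effective sizes (Corollaries 4.5 and 4.6).** We compute both. In particular,
$$
M_{\rm eff}=Mq\,\big(a-(a-1)q\big)^{1/(a-1)},\qquad \frac{1-q}{q^a}=\Delta\Big(\frac M{c_a}\Big)^a .
$$
- **Number formats (Corollary 4.7).** At fixed precision, integer and floating-point rounding both give $M_{\rm eff}\propto M^{1/a}$. We compute the constants that distinguish them.

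## 2 Related Work

**Empirical scaling laws for quantized training.** Kumar et al. (2024) fit an effective parameter count that saturates exponentially in the number of bits. Sun et al. (2025) fit a penalty that grows with data size and falls with model size. Both shapes appear as limits of our law.

**Quantized linear regression via SGD.** It is classical that input noise acts as a ridge penalty (Bishop, 1995). H. Zhang et al. (2017) noted the resulting bias when one rounded sample is used twice in a gradient. Zhang, Su and Zou (2025) extended the SGD bounds of Zou et al. (2021) to the algorithm above. Zhang et al. (2026), the closest work, combined them with the sketch model of Lin et al. (2024).

Wang and Mahoney (2026) give matching bounds, up to constants, for floating-point stochastic rounding under general schedules. They point out that such rounding need not belong to either class of Definition 3.2. Their algorithm rounds the forward and backward features independently, so its mean iterate equals that of exact SGD. Here one copy is shared, and the distortion of the mean is the main effect. Their theorems do not cover this algorithm or identify leading constants.

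**Theoretical understandings of scaling laws.** Resolvent and mean-field descriptions of full-precision models appear in Maloney et al. (2022), Bordelon et al. (2024), Paquette et al. (2024) and Defilippis et al. (2024). Ruben and Pehlevan (2023) study ridge regression with noisy features. We borrow the idea of expressing training dynamics through products of two resolvents from Atanasov et al. (2025). For scalar noise and unlimited data, our formula reduces to the familiar ridge bias formula, with $M$ in the role of the sample size. Our contribution is a proof for quantized SGD, whose noise covariance may depend on the sketch and need not commute with $A$.

## 3 Theoretical Setup

### 3.1 Quantization Operation

**Assumption 3.1.** Every call of a quantizer uses fresh randomness, and $\mathbb E[\mathcal Q_i(u)\mid u]=u$.

**Definition 3.2** (Zhang et al., 2026). A quantizer is *multiplicative* with levels $\underline\epsilon\le\overline\epsilon$ if
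$$
\underline\epsilon\,uu^\top\preceq\operatorname{Cov}(\mathcal Q(u)\mid u)\preceq\overline\epsilon\,uu^\top .
$$
It is *additive* if this holds with $I$ in place of $uu^\top$. For a matrix input $U$, the bounds apply to $\mathbb E[(\mathcal Q(U)-U)B(\mathcal Q(U)-U)^\top\mid U]$ for every $B\succeq0$, with reference matrices $UBU^\top$ and $\operatorname{tr}(B)I$ respectively. We call a quantizer *sharp* if $\underline\epsilon=\overline\epsilon$.

Different sites may have different types. We write $\epsilon_i^\times$ or $\epsilon_i^+$ for the level at site $i$ and set the level of the other type to zero. If $p=\infty$, then $\epsilon_d^+=0$. Define
$$
\kappa=1-\prod_{i\in\{d,s,f\}}\frac1{1+\epsilon_i^\times},\qquad
\Delta=\epsilon_f^++\epsilon_s^+\big((1+\epsilon_d^\times)\operatorname{tr}H+p\epsilon_d^+\big)+\epsilon_d^+\frac pM,
$$
$$
\Lambda=\prod_{i\in\{p,a,o\}}(1+\epsilon_i^\times),\qquad
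\nu=\epsilon_a^++\epsilon_o^++\epsilon_p^+\operatorname{tr}G .
$$
Bars above or below these symbols mean that the upper or lower levels are used. Lower levels may be zero.

### 3.2 Data Model

**Assumption 3.3.** The target is independent of the sketch and the covariates, with $\mathbb E[w^*w^{*\top}]=I$ and $\mathbb E[y\mid x,w^*]=\langle x,w^*\rangle$. Moreover $\lambda_j\asymp j^{-a}$ and $p\ge4M$.

**Assumption 3.4.** Let $v^*=G^{-1}SHw^*$ and $\xi=\mathcal Q_l(y)-\langle\tilde x,v^*\rangle$. For all $U\succeq0$,
$$
\mathbb E[(\tilde x^\top U\tilde x)\tilde x\tilde x^\top]\preceq\alpha\operatorname{tr}(GU)G,\qquad
\mathbb E[\xi^2\tilde x\tilde x^\top]\preceq\bar\sigma^2G .
$$
For the lower bound of Theorem 4.1 with $\underline\epsilon_p^+>0$, and nowhere else, we also assume $\mathbb E[\|\tilde x\|^2\tilde x\tilde x^\top]\succeq\beta\operatorname{tr}(G)G$ with $\beta>0$.

These moment conditions follow from those of Zhang et al. (2026). We also keep their stepsize range:
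$$
\gamma\,\overline\Lambda\,\alpha\operatorname{tr}G\le1. \tag{1}
$$

## 4 Main Theory

### 4.1 Matching Upper and Lower Bounds

The number of directions that training can learn turns out to be
$$
K(\Delta)=(M^{-a}+\tau+\Delta)^{-1/a}.
$$

**Theorem 4.1** (Scaling law, matching bounds). *Let each of $\mathcal Q_d,\mathcal Q_s,\mathcal Q_f,\mathcal Q_p,\mathcal Q_a,\mathcal Q_o$ be multiplicative or additive. Suppose Assumptions 3.1, 3.3, 3.4 and (1) hold, $N\ge2$, and $\overline\Delta\le1\le\gamma N$. With probability $1-e^{-\Omega(M)}$ over $S$,*
$$
K(\underline\Delta)^{1-a}+\underline\kappa^2+(1-\overline\kappa)^2\,\underline\nu\,\frac{K(\overline\Delta)}N
\ \lesssim\ \mathcal E\ \lesssim\
K(\overline\Delta)^{1-a}+\overline\kappa^2+\overline\Lambda\,\overline\nu\,\frac{K(\underline\Delta)}N .
$$

Suppose the upper and lower levels are comparable. If the types are mixed, suppose also that the multiplicative levels are bounded. Then
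$$
\mathcal E\asymp M^{1-a}+(\gamma N)^{1/a-1}+\Delta^{1-1/a}+\kappa^2+\nu K(\Delta)/N .
$$
Thus additive noise provably caps the useful model size at order $\Delta^{-1/a}$. Its error term is $O(M^{1-a})$ exactly when $\Delta\lesssim M^{-a}$. The earlier upper bound needs $\Delta\lesssim M^{1-2a}$ for this conclusion and is of order one at $\Delta=M^{-a}$. Our lower bound also dispenses with the earlier hypothesis $\mathbb E[\xi\mid\tilde x]=0$.

### 4.2 The Exact Scaling Law

For the rest of Section 4, consider a sequence of problems with $M\to\infty$, $p/M\to\infty$ and a fixed spectrum satisfying $j^a\lambda_j\to1$. Assumptions 3.1, 3.3, 3.4 and (1) hold with probability tending to one, with $\alpha,\bar\sigma,\overline\Lambda,\overline\nu$ bounded. The quantizers $\mathcal Q_d,\mathcal Q_s,\mathcal Q_f$ need no longer satisfy Definition 3.2. We require only the following.

**Assumption 4.2** (Limiting noise spectrum). There are deterministic $K\to\infty$ and $0\le\kappa\to0$ such that, with $F=K^a((1-\kappa)G-A)$:

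(a) $K/M\to\rho\in[0,\infty)$ and $K^a\tau\to\theta\in[0,\infty)$.

(b) There are matrices $F_\pm\succeq0$ that depend only on the first $k=k_M$ columns of $S$ in the eigenbasis of $H$. Their spectral distributions converge weakly to the same nonrandom probability law $\mu$, and $k(1+\|F_+\|)=o(K)$. For a constant $C$, with probability tending to one,
$$
F_-\preceq F\preceq F_+,\qquad \operatorname{tr}(F_-+\eta I)^{-2}\le CM,\quad\text{where }\eta=K^a(M^{-a}+\tau).
$$

For sharp quantizers with $\kappa\to0$ and $K\asymp K(\Delta)\to\infty$, every sequence has a subsequence satisfying this assumption. There $\mu$ is the point mass at $\lim K^a\Delta$ (Appendix D). No relation between $M$, $N$ and $\Delta$ is required.

For $z>0$, and for $z=0$ when $\theta=0$, let $m(z)$ be the unique positive solution of
$$
m=\int\frac{\mu(ds)}{s+z+\rho c_a m^{1/a-1}}. \tag{2}
$$
It extends holomorphically to $\operatorname{Re}z>0$, with positive real part (Lemma C.1). Put $f(z)=\rho c_am(z)^{1/a}$ and
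$$
X(z,z')=-\frac{f(z)-f(z')}{z-z'},\qquad
B(z,z')=\int_0^\infty\frac{u^a+X(z,z')}{(u^a+m(z))(u^a+m(z'))}\,du,
$$
with $X(z,z)=-f'(z)$. Let $\Pi(d\zeta)=e^\zeta\,d\zeta/(2\pi i\zeta^2)$ on the upward line $\operatorname{Re}\zeta=1$. This complex measure has total mass one. Define
$$
\mathcal B=\iint B(\theta\zeta,\theta\zeta')\,\Pi(d\zeta)\Pi(d\zeta'),\qquad
\mathcal V=c_a\int\big(2m(\theta\zeta)^{1/a}-m(\theta\zeta/2)^{1/a}\big)\Pi(d\zeta).
$$

The variance of SGD affects the leading constant only if $\theta>0$ and $\gamma\not\to0$. It then depends on fourth moments, so we specify them in that regime.

**Assumption 4.3** (Gaussian data). The covariate is Gaussian, $\operatorname{Var}(y\mid x,w^*)=\sigma^2$, $\alpha\ge3$, and $\gamma$ is fixed. The quantizers $\mathcal Q_l,\mathcal Q_p,\mathcal Q_a,\mathcal Q_o$ are sharp with fixed levels. We have $\operatorname{tr}D\to0$, and $\chi=\tilde x-Sx$ satisfies $\mathbb E\langle\chi,v\rangle^4\lesssim\|v\|_D^4$ for all $v$. Finally, either $\|F\|\to0$, or the coordinates of $\chi$ are independent given $x$, with variances not depending on $x$.

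In this case set
$$
\nu_0=(1+\epsilon_o^\times)\big[(1+\epsilon_l^\times)\sigma^2+\epsilon_l^++\epsilon_a^+\big]+\epsilon_o^+,\qquad
\nu_1=(1+\epsilon_o^\times)\big[\epsilon_l^\times+(1+\epsilon_a^\times)(1+\epsilon_p^\times+\epsilon_p^+)-1\big],
$$
$$
T=\sum_{j\ge1}\frac{\lambda_j}{1-\Lambda\gamma\lambda_j},\qquad
\sigma_*^2=\frac{\nu_0+\nu_1T}{1-\Lambda\gamma T/2}.
$$

**Theorem 4.4** (Exact scaling law). *Under Assumption 4.2, we have $0<\mathcal B<\infty$ and*
$$
\mathcal E=\kappa^2\operatorname{tr}H+(\mathcal B+o(1))K^{1-a}+\mathrm{Var},\qquad 0\le\mathrm{Var}=O(K/N).
$$

1. *If $\theta=0$ or $\gamma\to0$, then $\mathrm{Var}=o(K^{1-a})$.*
2. *If $\theta>0$ and Assumption 4.3 holds, then $\mathrm{Var}=(\sigma_*^2\mathcal V+o(1))K/N$.*

### 4.3 Effective Model Size and Effective Data Size

**Corollary 4.5** (Effective model size). *Let $\mathcal Q_d,\mathcal Q_s,\mathcal Q_f$ be sharp, with $\kappa,\Delta\to0$ and $\gamma N(M^{-a}+\Delta)\to\infty$. Let $q\in(0,1]$ solve $(1-q)q^{-a}=\Delta_*:=\Delta(M/c_a)^a$. Then*
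$$
\mathcal E=\kappa^2\operatorname{tr}H+(1+o(1))\,c_a^aM_{\rm eff}^{1-a},\qquad M_{\rm eff}=Mq\big(a-(a-1)q\big)^{1/(a-1)} .
$$

Multiplicative quantization has $q=1$ and $M_{\rm eff}=M$. For weak additive noise, $M_{\rm eff}/M=1-\frac a2\Delta_*^2+O(\Delta_*^3)$. For strong additive noise, $M_{\rm eff}\sim c_aa^{1/(a-1)}\Delta^{-1/a}$.

**Corollary 4.6** (Effective data size). *Let $\mathcal Q_d,\mathcal Q_s,\mathcal Q_f$ be sharp, with $\kappa\to0$, $N\to\infty$ and $\gamma N(M^{-a}+\Delta)\to0$. Under Assumption 4.3,*
$$
\mathcal E=\kappa^2\operatorname{tr}H+(1+o(1))\,C_*(\gamma N)^{1/a-1},\qquad
C_*=\frac{\Gamma(1-1/a)}{1+1/a}\Big[2^{1+1/a}-2+(2-2^{1/a})\gamma\sigma_*^2\Big].
$$

Hence $N_{\rm eff}=N(C_*/C_*^{0})^{-a/(a-1)}$, where $C_*^0$ is the value of $C_*$ with all levels zero.

### 4.4 Integer and Floating-Point Formats

A multiplicative quantizer must have error parallel to its input, so it does not describe coordinate-wise rounding. Theorem 4.4 handles such rounding directly. Consider the grids
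$$
\mathbb G_P^{\rm INT}=2^{-P}(\mathbb Z+\tfrac12),\qquad
\mathbb G_P^{\rm FP}=\{0\}\cup\{\pm2^n(1+i2^{-P}):n,i\in\mathbb Z,\ 0\le i<2^P\}.
$$
Let $4^{-P}\Phi_P(r)$ be the mean squared error of stochastically rounding an $\mathcal N(0,r)$ variable to the chosen grid. Let $\mathsf r=\sum_j\lambda_j\mathsf g_j^2$, with independent standard normal $\mathsf g_j$, and put $\Delta_P=4^{-P}/M$.

**Corollary 4.7** (Number formats). *Let $x$ be Gaussian, $\operatorname{Var}(y\mid x,w^*)=\sigma^2$, and let $\mathcal Q_d,\mathcal Q_s,\mathcal Q_l$ be exact. Let $\mathcal Q_f$ stochastically round each coordinate, independently, to $M^{-1/2}\mathbb G_P$, where $P$ is fixed or tends to infinity. Suppose $K\asymp K(\Delta_P)$, $K/\log^2M\to\infty$, $K^a\Delta_P\to d$, and Assumption 4.2(a) holds.*

*Then Assumptions 3.4 and 4.2(b) hold, with $\kappa=0$ and $\mu$ the law of $d\cdot\lim\Phi_P(\mathsf r)$. In particular:*

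1. *For either grid, with $P$ fixed and $\gamma N/M\to\infty$,*
$$
\mathcal E=(1+o(1))\,\frac{c_a}a\Big(4^PM\,\mathbb E\frac1{\Phi_P(\mathsf r)}\Big)^{1/a-1}.
$$
2. *For the integer grid with $P\to\infty$ and $\gamma N(M^{-a}+\Delta_P)\to\infty$, the formula of Corollary 4.5 holds with $\Delta=4^{-P}/(6M)$.*

At fixed precision, both formats therefore lower the model-size exponent from $a-1$ to $(a-1)/a$. They differ only through the harmonic mean of the coordinate error variances.

**Connection with empirical scaling laws.** In part 2, put $P_*=\log_4(M^{a-1}/(6c_a^a))$. For $P\ge P_*$,
$$
M_{\rm eff}=M\Big(1-\frac a2\,16^{P_*-P}+O(64^{P_*-P})\Big).
$$
This is the exponential saturation fitted by Kumar et al. (2024), with a threshold that grows with $M$. For $a=2$, the values $P-P_*=-1,0,1$ retain about 63%, 85% and 97% of the parameters.

Now suppose instead that $\gamma N=o(M^a)$ and that $\gamma N\Delta$ tends to a small constant. To first order in that constant, the extra bias is a positive multiple of $\Delta(\gamma N)^{1/a}$ (Appendix D). With $\Delta\propto4^{-P}/M$, it grows with data and falls with model size, as in Sun et al. (2025).

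## 5 Proof Overview

**A proof roadmap.** Appendix A splits $\mathcal E$ exactly into the error of the mean iterate and a martingale variance. Appendix B bounds both on each side. Appendix C computes their limits, and Appendix D evaluates the constants.

**Challenge I: Noncommuting covariances.** The bias is $\operatorname{tr}(HR_N^2)$, where $R_N$ involves a polynomial in $G$. Neither that polynomial nor the square preserves matrix inequalities.

**Our strategy.** For the upper bound, we compare SGD with an explicit predictor of each data direction. This avoids the condition number of $A$. For the lower bound, we use only the diagonal and the trace of $I-R_N$.

**Challenge II: Sketch-dependent noise at vanishing scales.** The risk is governed by eigenvalues of order $K^{-a}$, and $D$ is a function of $S$.

**Our strategy.** Up to a negligible error, the mean of averaged SGD is a mixture of ridge estimators with mixing measure $\Pi$. Ridge residuals are monotone in the noise covariance, so $F$ can be replaced by $F_\pm$. These matrices are independent of the columns that carry the risk, and we can remove those columns one at a time.

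## 6 Conclusion

We determined the order of the excess risk of quantized SGD without commutativity. We also computed its leading constant, which gives explicit effective sizes for abstract quantizers and for number formats.

**Limitations.** When $\theta>0$ and the stepsize is constant, the variance constant is proved only under Assumption 4.3. Without it, the formula has relative error $O(\gamma)+o(1)$. We give no convergence rate in Theorem 4.4, and we do not treat biased rounding or nonlinear models.

# Appendix

## A Initial Study

### A.1 Preliminary

Work in the eigenbasis $(e_j)$ of $H$. The columns $s_j$ of $S$ are independent $\mathcal N(0,I/M)$ vectors. Put $Z=SH^{1/2}$ and $h=H^{1/2}w^*$, so that $A=ZZ^\top=\sum_j\lambda_js_js_j^\top$ and $\mathbb E[hh^\top]=H$. Unbiasedness gives $\mathbb E[\chi\mid x]=0$ and $D=\mathbb E[\chi\chi^\top]\succeq0$. Jensen's inequality gives $\alpha\ge1$, so $\gamma G\preceq I$ by (1).

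For $0<s\le1/\gamma$, define
$$
\psi_n(s)=\frac{1-(1-\gamma s)^n}s,\qquad\phi=\frac1N\sum_{n<N}\psi_n .
$$
Direct computation and $1-nu\le(1-u)^n\le(1+nu)^{-1}$ give
$$
\frac{\gamma n}{1+\gamma ns}\le\psi_n\le\min\{\gamma n,1/s\},\qquad 1-s\phi=\tau\psi_N,\qquad s\psi_n^2=2\psi_n-\psi_{2n}. \tag{3}
$$
Consequently, for $n\le N$,
$$
s(1-s\phi)^2\le\tau,\qquad
0\le\frac1{s+\tau}-\phi\le\min\Big\{\frac1\tau,\frac\tau{s^2}\Big\}\le\frac{4\tau}{(s+\tau)^2},\qquad
s\psi_n^2\le\psi_N\le\frac2{s+\tau}. \tag{4}
$$

### A.2 Excess Risk Decomposition

We use the martingale representation of Polyak and Juditsky (1992). Define
$$
v_t^\circ=\mathbb E[v_t\mid w^*],\qquad \delta_t=v_t-v_t^\circ,\qquad \iota_t=g_t\tilde x_t-(Zh-Gv_{t-1}),
$$
$$
C_t=\mathbb E[\delta_t\delta_t^\top],\qquad \Sigma_t=\mathbb E[\iota_t\iota_t^\top],\qquad \Xi_t=\mathbb E[g_t^2\tilde x_t\tilde x_t^\top].
$$

**Lemma A.1.** *Let $R_N=I-Z^\top\phi(G)Z$ and $W_n=\psi_n(G)A\psi_n(G)$. Then $0\preceq R_N\preceq I$ and $\mathcal E=\mathrm{Bias}+\mathrm{Var}$, where*
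$$
\mathrm{Bias}=\operatorname{tr}(HR_N^2),\qquad \mathrm{Var}=\frac1{N^2}\sum_{t=1}^N\operatorname{tr}(W_{N-t}\Sigma_t).
$$

*Proof.* Given $w^*$, the $\iota_t$ are martingale differences by unbiasedness. Hence $v_t^\circ=\psi_t(G)Zh$ and $\delta_t=(I-\gamma G)\delta_{t-1}+\gamma\iota_t$. Summing gives
$$
Z^\top\bar v_N-h=-R_Nh+\frac1NZ^\top\sum_{t=1}^N\psi_{N-t}(G)\iota_t .
$$
All cross terms have mean zero, which proves the decomposition. The bounds on $R_N$ follow from $0\preceq\phi(G)\preceq G^{-1}\preceq A^{-1}$. ∎

With $\bar g_t=G(v^*-v^\circ_{t-1})$, we also have $\delta_t=\delta_{t-1}+\gamma(g_t\tilde x_t-\bar g_t)$. Therefore
$$
C_t-C_{t-1}=-\gamma(GC_{t-1}+C_{t-1}G)+\gamma^2\big(\Xi_t-\mathbb E[\bar g_t\bar g_t^\top]\big). \tag{5}
$$

**Lemma A.2** (Gradient noise). *There are numbers $\sigma_t^2$ with*
$$
\Sigma_t\preceq\Xi_t\preceq\sigma_t^2G,\qquad \frac1N\sum_{t=1}^N\sigma_t^2\lesssim\overline\Lambda(1+\overline\nu).
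$$
*Under the hypotheses of Theorem 4.1, also $\Sigma_t\succeq c\,\underline\nu G$ for a constant $c>0$.*

*Proof.* Write $v=v_{t-1}$ and $r=\mathcal Q_l(y)-\langle\tilde x,v\rangle=\xi-\langle\tilde x,v-v^*\rangle$. Adding the conditional variances at sites $p,a,o$ in turn gives
$$
\mathbb E[g^2\mid r,\tilde x,v]\le(1+\overline\epsilon_o^\times)\Big\{r^2+\big[(1+\overline\epsilon_a^\times)(1+\overline\epsilon_p^\times)-1\big]\langle\tilde x,v\rangle^2+(1+\overline\epsilon_a^\times)\overline\epsilon_p^+\|\tilde x\|^2+\overline\epsilon_a^+\Big\}+\overline\epsilon_o^+ . \tag{6}
$$
Equality holds for sharp quantizers. The coefficients of $r^2$ and $\langle\tilde x,v\rangle^2$ sum to $\overline\Lambda$.

Apply $(b+c)^2\le3b^2+\frac32c^2$ to both squares, with $c=\pm\langle\tilde x,v-v^*\rangle$. Since $\|v_t^\circ-v^*\|_G\le\|v^*\|_G\le\|h\|$, Assumption 3.4 gives $\Xi_t\preceq\sigma_t^2G$ with
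$$
\sigma_t^2=\overline\Lambda\Big[3\bar\sigma^2+\tfrac92\alpha\operatorname{tr}H+\alpha\overline\nu+\tfrac32\alpha\operatorname{tr}(GC_{t-1})\Big].
$$
These numbers are finite by induction. Taking traces in (5) and summing gives
$$
\sum_t\operatorname{tr}(GC_{t-1})\le\frac\gamma2\operatorname{tr}(G)\sum_t\sigma_t^2 .
$$
By (1), the last term of $\sigma_t^2$ thus contributes at most three quarters of $\sum_t\sigma_t^2$. This proves the upper bound.

For the lower bound, $\operatorname{Var}(g\mid r,\tilde x,v,w^*)\ge\underline\epsilon_p^+\|\tilde x\|^2+\underline\epsilon_a^++\underline\epsilon_o^+$. Apply the law of total covariance. ∎

Together with (4), the lemma yields
$$
\mathrm{Var}\lesssim\overline\Lambda(1+\overline\nu)\operatorname{tr}[A(G+\tau)^{-1}]/N. \tag{7}
$$

### A.3 Concentration of the Sketch

We use two standard bounds for a matrix $\mathsf X$ with independent standard normal entries (Gordon, 1985; Davidson and Szarek, 2001). Each fails with probability at most $2e^{-r^2/2}$.

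- **(G1)** If $\mathsf X$ is $n\times n'$ with $n\ge n'$, its singular values lie within $\sqrt{n'}+r$ of $\sqrt n$.
- **(G2)** If $\mathsf X$ has $n$ rows and $U\succeq0$, then $\|\mathsf XU^{1/2}\|\le\sqrt{\operatorname{tr}U}+(\sqrt n+r)\|U\|^{1/2}$.

**Lemma A.3.** *With probability $1-e^{-\Omega(M)}$:*

1. *$\operatorname{tr}A\gtrsim1$, and $\operatorname{tr}[A(A+t)^{-1}]\lesssim\min\{M,t^{-1/a}\}$ for all $0<t\le2$.*
2. *For each $j\le M/4$ there is $b_j\in\mathbb R^M$ with $\langle e_j,Z^\top b_j\rangle=1$, $\|b_j\|^2\lesssim1/\lambda_j$ and $\|Z^\top b_j-e_j\|^2\lesssim M^{-a}/\lambda_j$. In particular, $\|b_j\|_A\lesssim1$.*
3. *If $p<\infty$, all eigenvalues of $SS^\top$ are $\asymp p/M$.*

*Proof.* Let $k_0=\lfloor M/4\rfloor$, let $S_0$ consist of the first $k_0$ columns, and put $A_{>n}=\sum_{j>n}\lambda_js_js_j^\top$. By (G1), the singular values of $S_0$ lie in $[1/4,7/4]$, and part 3 holds. By (G2), $\|A_{>k_0}\|\lesssim M^{-a}$.

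Hence $\operatorname{tr}A\ge\lambda_1/16$ and $\operatorname{tr}A_{>n}\lesssim n^{1-a}$ for $1\le n\le k_0$. The trace in part 1 is at most $\min\{M,\,n+\operatorname{tr}A_{>n}/t\}$. Take $n=\lceil t^{-1/a}\rceil$, using the bound $M$ if $n>k_0$.

For part 2, take $b_j=\lambda_j^{-1/2}S_0(S_0^\top S_0)^{-1}e_j$. The first $k_0$ coordinates of $Z^\top b_j-e_j$ vanish, and the remaining ones have squared norm $b_j^\top A_{>k_0}b_j$. ∎

## B Proof of Theorem 4.1

Work on the event of Lemma A.3. Pass from $A$ to $G$ by inserting the sites $d,s,f$ in that order. Each site adds a positive semidefinite increment. At a multiplicative site, the increment lies between $\underline\epsilon_i$ and $\overline\epsilon_i$ times the preceding second moment.

Let $D_+$ be the sum of the increments at additive sites. Definition 3.2, Lemma A.3(3) and induction over the sites give
$$
c\underline\Delta I\preceq D_+\preceq C\overline\Delta I,\qquad
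\frac A{1-\underline\kappa}+D_+\preceq G\preceq\frac{A+D_+}{1-\overline\kappa}, \tag{8}
$$
with constants $0<c\le1\le C$. Thus $D_\times=D-D_+$ satisfies $0\preceq D_\times\preceq\overline\kappa G$. By Lemma A.3(1),
$$
\operatorname{tr}[A(G+\tau)^{-1}]\lesssim K(\underline\Delta). \tag{9}
$$

**Bias upper bound.** If $\overline\kappa\ge1/2$, use $\mathrm{Bias}\le\operatorname{tr}H\lesssim\overline\kappa^2$. Otherwise, for $j\le M/4$, write
$$
R_Ne_j=R_N(e_j-Z^\top b_j)+Z^\top(I-\phi(G)G)b_j+Z^\top\phi(G)(D_++D_\times)b_j .
$$
We have $A\preceq G$, $\ D_+G^{-1}D_+\preceq D_+$ and $D_\times G^{-1}D_\times\preceq\overline\kappa^2G$. By (4), (8) and Lemma A.3(2),
$$
\|R_Ne_j\|^2\lesssim\frac{M^{-a}}{\lambda_j}+\tau\|b_j\|^2+\|b_j\|_{D_+}^2+\overline\kappa^2\|b_j\|_G^2\lesssim\frac{K(\overline\Delta)^{-a}}{\lambda_j}+\overline\kappa^2 .
$$
Also $\|R_Ne_j\|\le1$ for every $j$, so the last bound extends to $j>M/4$. Therefore
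$$
\mathrm{Bias}\lesssim\sum_j\min\{\lambda_j,K(\overline\Delta)^{-a}\}+\overline\kappa^2\lesssim K(\overline\Delta)^{1-a}+\overline\kappa^2 .
$$

**Bias lower bound.** By (8), $R_N\succeq\underline\kappa I$, so $\mathrm{Bias}\ge\underline\kappa^2\operatorname{tr}H$.

Let $J=\lceil2\operatorname{tr}(I-R_N)\rceil$. Then $1\le J\le2M\le p$, and $J\lesssim K(\underline\Delta)$ by (4) and (9). Since $\sum_{j\le J}(R_N)_{jj}\ge J/2$, Cauchy–Schwarz gives
$$
\mathrm{Bias}\ge\lambda_J\sum_{j\le J}(R_N)_{jj}^2\ge\lambda_JJ/4\gtrsim K(\underline\Delta)^{1-a}.
$$

**Variance upper bound.** Combine (7) and (9). The part not involving $\overline\nu$ is absorbed by the bias bound, because (1) gives $\overline\Lambda\gamma\lesssim1$ and hence
$$
\overline\Lambda K(\underline\Delta)/N\lesssim\tau^{1-1/a}\le K(\overline\Delta)^{1-a}.
$$

**Variance lower bound.** Put $Q=(G+2\tau)^{-1}$. At least $N/3$ indices satisfy $N/2\le n<N$. For these, (3) gives
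$$
\operatorname{tr}(W_nG)\ge\operatorname{tr}(AQGQ)\ge\operatorname{tr}(AQAQ)=\|Z^\top QZ\|_F^2 .
$$
For $j\le\lceil K(\overline\Delta)/8\rceil$, Cauchy–Schwarz, Lemma A.3(2) and (8) give
$$
(Z^\top QZ)_{jj}\ge\|b_j\|_{G+2\tau}^{-2}\gtrsim1-\overline\kappa .
$$
So $\operatorname{tr}(W_nG)\gtrsim(1-\overline\kappa)^2K(\overline\Delta)$. The lower bound of Lemma A.2 completes the proof. ∎

## C Proof of Theorem 4.4

### C.1 Resolvent Limits

Put $\ell_j=K^a\lambda_j$, $\hat Z=K^{a/2}Z$, $\hat A=K^aA$ and $\theta_M=(1-\kappa)K^a\tau\to\theta$. For a matrix $F_*\succeq0$, define
$$
Q(z)=(\hat A+F_*+z)^{-1},\qquad R_{F_*}(z)=I-\hat Z^\top Q(z)\hat Z .
$$
We use the normalized trace
$$
\operatorname{tr}_KY=K^{a-1}\operatorname{tr}(HY)=\frac1K\sum_j\ell_jY_{jj},\qquad \|Y\|_K^2=\operatorname{tr}_K(Y^*Y).
$$
For $z>0$ and any vector $w$,
$$
\langle w,R_{F_*}(z)w\rangle=\min_b\big\{\|w-\hat Z^\top b\|^2+\|b\|_{F_*+z}^2\big\}, \tag{10}
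$$
with minimizer $Q(z)\hat Zw$. Thus $R_{F_*}(z)$ is increasing in $F_*$, and
$$
z\hat Z^\top Q(z)^2\hat Z\preceq R_{F_*}(z)\preceq I. \tag{11}
$$

We use the following case of the theorem of Silverstein and Bai (1995), evaluated on the negative real axis. Let $s_1,\dots,s_n$ be independent $\mathcal N(0,I/M)$ vectors with $n/M\to c>0$. Let the empirical law of bounded deterministic weights $t_j\ge0$ converge to $\mathsf H$. Let $F_*\succeq0$ be independent of these vectors, with spectral distribution converging to $\mu$. Then, for $z>0$, $M^{-1}\operatorname{tr}(F_*+\sum_jt_js_js_j^\top+z)^{-1}$ converges to the positive solution of
$$
m=\int\Big(s+z+c\int\frac{t\,\mathsf H(dt)}{1+tm}\Big)^{-1}\mu(ds).
$$
The version in probability follows from the almost sure one by passing to subsequences.

**Lemma C.1.** *For $F_*=F_\pm$ and fixed $z>0$, $\hat m(z):=M^{-1}\operatorname{tr}Q(z)\to m(z)$. The function $m$ extends holomorphically to $\operatorname{Re}z>0$, with positive real part.*

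*Proof.* After division by $m$, equation (2) reads
$$
1=\int\frac{\mu(ds)}{(s+z)m+\rho c_am^{1/a}} .
$$
The right side decreases strictly from $\infty$ to $0$, so the solution exists and is unique. This also holds at $z=0$ when $\theta=0$. Indeed, either $\rho>0$, or Assumption 4.2(b) gives $\int s^{-2}d\mu<\infty$. By monotonicity, the solution is continuous in $z$, including at zero in that case.

Keep only the columns with $\varepsilon M<j\le JM$. For large $M$ they are independent of $F_\pm$. Deleting the earlier columns has rank at most $\varepsilon M$ and changes $\hat m$ by at most $\varepsilon/z$. Deleting the later ones changes it by at most $z^{-2}M^{-1}\sum_{j>JM}\ell_j\|s_j\|^2$, whose mean is $O(J^{1-a})$.

The cited theorem applies to what remains. Its inner integral, including the factor $c$, is
$$
\int_\varepsilon^J\frac{\rho^a\,du}{u^a+\rho^am}.
$$
As $\varepsilon\to0$ and $J\to\infty$, this tends to $\rho c_am^{1/a-1}$. Strict monotonicity gives convergence of the solutions.

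Finally, $|\hat m(z)|\le1/\operatorname{Re}z$ and $\operatorname{Re}\hat m>0$ on the right half-plane. Vitali's theorem gives the extension, and the minimum principle keeps its real part positive. ∎

**Lemma C.2.** *Let $z_M\to z$ and $z_M'\to z'$ be deterministic, with $z_M,z_M'\ge c\theta_M$ for some $c>0$. Let $F_*\in\{F_-,F,F_+\}$, $R=R_{F_*}(z_M)$ and $R'=R_{F_*}(z'_M)$. Then*
$$
\frac{\operatorname{tr}(I-R)}K\to c_am(z)^{1/a},\qquad
\operatorname{tr}_KR\to c_am(z)^{1/a-1},\qquad
\operatorname{tr}_K(RR')\to B(z,z').
$$

*Proof.* In Steps 1–3, $F_*=F_\pm$.

*Step 1: removing a column.* For $j>k$, let $\hat A_j=\hat A-\ell_js_js_j^\top$. Let $Q_j,Q_j'$ be the corresponding resolvents at $z_M,z'_M$, and let $Q,Q'$ be the full resolvents. Put $Y_j=Q_j\hat A_jQ'_j$, $Y=Q\hat AQ'$, $q_j=s_j^\top Q_js_j$ and $q_j'=s_j^\top Q_j's_j$. The Sherman–Morrison formula gives $Qs_j=Q_js_j/(1+\ell_jq_j)$. Hence
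$$
R_{jj}=\frac1{1+\ell_jq_j},\qquad
(RR')_{jj}=\frac{1+\ell_j\,s_j^\top Y_js_j}{(1+\ell_jq_j)(1+\ell_jq_j')}. \tag{12}
$$

Let $\Omega_j$ be the event that $\hat A_j\succeq c'(K/M)^aI$ and $\operatorname{tr}(F_*+\eta)^{-2}\le CM$. It is independent of $s_j$. Apply (G1) to each of the first two blocks of $4M$ columns. Since one block survives the removal of any column, $\bigcap_j\Omega_j$ has probability tending to one for small $c'$.

On $\Omega_j$, the matrix $\hat A_j+F_*+z_M$ dominates a constant multiple of $F_*+\eta$, and likewise for $z_M'$. So $Q,Q',Q_j,Q_j'$ have Frobenius norm $\lesssim\sqrt M$. The same holds for $Y$ and $Y_j$. For example, $\|Q^{1/2}\hat AQ'^{1/2}\|\le1$ and Hölder's inequality give $\|Y\|_F^2\le\|Q\|_F\|Q'\|_F$.

The differences $Q-Q_j$ and $Y-Y_j$ have rank at most three, so their traces are $O(\sqrt M)$. For any $U$ independent of $s_j$,
$$
\mathbb E_{s_j}(s_j^\top Us_j-M^{-1}\operatorname{tr}U)^4\lesssim M^{-4}\|U\|_F^4 .
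$$
A union bound over $O(M)$ indices now shows that, for fixed $J$ and uniformly in $k<j\le JK$,
$$
q_j-\hat m(z_M)\to0,\qquad q'_j-\hat m(z'_M)\to0,\qquad s_j^\top Y_js_j-M^{-1}\operatorname{tr}Y\to0. \tag{13}
$$
The Frobenius bound also makes $\hat m$ uniformly Lipschitz on $[z_M,\infty)$. Lemma C.1 therefore gives $\hat m(z_M)\to m(z)>0$, including when $z=0$.

*Step 2: one resolvent.* On the range $\varepsilon K<j\le JK$, (12) and (13) turn the first two quantities into Riemann sums for
$$
\int\frac{m(z)}{u^a+m(z)}\,du\qquad\text{and}\qquad\int\frac{du}{u^a+m(z)} .
$$
Over $(0,\infty)$, these integrals have the stated values. It remains to bound the other indices.

For $K^{-1}\operatorname{tr}(I-R)$, the indices $j\le\varepsilon K$ contribute at most $\varepsilon$. For $j>JK$, use $1-R_{jj}\le\ell_jq_j$ and $\mathbb E_S[q_j1_{\Omega_j}]\lesssim1$. On $\bigcap_j\Omega_j$, their contribution has mean $O(J^{1-a})$.

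For $\operatorname{tr}_KR$, the indices $j>JK$ contribute $O(J^{1-a})$, since $R_{jj}\le1$. The indices $k<j\le\varepsilon K$ contribute $O(\varepsilon)$, since $\ell_jR_{jj}\le1/q_j$. For $j\le k$, insert $b=K^{-a/2}b_j$ in (10) to get $\ell_jR_{jj}\lesssim1+\|F_+\|$. Their contribution is $o(1)$ by Assumption 4.2(b). Let $\varepsilon\to0$ and $J\to\infty$.

*Step 3: two resolvents.* Let $\hat f(w)=M^{-1}\operatorname{tr}(\hat AQ(w))$. Step 2, applied to constant sequences, gives $\hat f(w)\to f(w)$ for every $w>0$. On $[\min(z_M,z'_M),\infty)$,
$$
0\le\hat f''(w)\le2M^{-1}\operatorname{tr}Q(w)^2\lesssim1 .
$$
Hence the derivatives and divided differences of $\hat f$ converge too, up to the left endpoint. By the resolvent identity, $M^{-1}\operatorname{tr}Y$ is minus the divided difference of $\hat f$ at $z_M,z'_M$. It therefore tends to $X(z,z')$.

Now (12) and (13) give the Riemann sum for $B(z,z')$. The other indices are controlled as in Step 2, because $|(RR')_{jj}|\le(R_{jj}R'_{jj})^{1/2}$.

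*Step 4: the actual noise.* We have $R_{F_-}\preceq R_F\preceq R_{F_+}$, so the first two limits hold for $F$. The difference $U=R_F-R_{F_-}$ satisfies $0\preceq U\preceq I$. Thus $\|U\|_K^2\le\operatorname{tr}_KU\to0$, and Cauchy–Schwarz gives the third limit. ∎

### C.2 The Bias

From now on $F_*=F$ and $R(z)=R_F(z)$. Put $\hat G=\hat A+F=(1-\kappa)K^aG$. Let $\hat\phi$ be the filter $\phi$ with stepsize $1/(N\theta_M)$. Then
$$
R_N=\kappa I+(1-\kappa)\hat R_N,\qquad \hat R_N=I-\hat Z^\top\hat\phi(\hat G)\hat Z .
$$
By (4) and (11), $R(\theta_M)\preceq\hat R_N\preceq5R(\theta_M)$. So $\operatorname{tr}_K\hat R_N=O(1)$, and
$$
\mathrm{Bias}=\kappa^2\operatorname{tr}H+K^{1-a}\big(\|\hat R_N\|_K^2+o(1)\big). \tag{14}
$$

Laplace inversion gives the continuous filter
$$
\varphi_\tau(s):=\int\frac{\Pi(d\zeta)}{s+\tau\zeta}=\frac1s-\frac\tau{s^2}(1-e^{-s/\tau}).
$$
Since $0\le e^{-Nu}-(1-u)^N\le Nu^2e^{-Nu}$ on $[0,1]$,
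$$
|\phi(s)-\varphi_\tau(s)|\le e^{-s/\tau}/(N\tau). \tag{15}
$$
Here $N\to\infty$, because $\tau\to0$ and $\gamma\lesssim1$.

For any complex function $\omega$, the inequality $\hat A\preceq\hat G$ and (11) show that
$$
|\omega(s)|\le\frac{L\sqrt{\theta_M/s}}{s+\theta_M}\ \text{ on the spectrum of }\hat G
\quad\Longrightarrow\quad
\|\hat Z^\top\omega(\hat G)\hat Z\|_K^2\le L^2\operatorname{tr}_KR(\theta_M). \tag{16}
$$
By (15), the function $\omega=\hat\phi-\varphi_{\theta_M}$ admits $L=O(1/N)$. Therefore
$$
\|\hat R_N\|_K^2=\iint\operatorname{tr}_K\big(R(\theta_M\zeta)R(\theta_M\zeta')\big)\,\Pi(d\zeta)\Pi(d\zeta')+o(1). \tag{17}
$$

Next take $\omega(s)=(s+\theta_M\zeta)^{-1}-(s+\theta_M)^{-1}$. For $\operatorname{Re}\zeta>0$ we have $|s+\theta_M\zeta|^2\ge s\theta_M|\zeta|$, so (16) gives
$$
\|R(\theta_M\zeta)\|_K\le\big(1+|\zeta-1|\,|\zeta|^{-1/2}\big)\big(\operatorname{tr}_KR(\theta_M)\big)^{1/2}. \tag{18}
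$$

Every subsequence has a further subsequence along which the limits of Lemma C.2 hold almost surely at all positive rational $\zeta,\zeta'$. The integrand of (17) is holomorphic, and it is locally bounded by (18). By Vitali's theorem it converges to $B(\theta\zeta,\theta\zeta')$ on the product of the right half-planes. Since $|\zeta|^{1/2}$ is integrable against $|\Pi|$, dominated convergence gives $\|\hat R_N\|_K^2\to\mathcal B<\infty$.

For positivity, $\|\hat R_N\|_K^2\ge K^{-1}\sum_j\ell_j(R_{F_-}(\theta_M))_{jj}^2$. By (12) and (13),
$$
\mathcal B\ge\int_0^\infty\frac{u^a\,du}{(u^a+m(\theta))^2}>0 .
$$

Finally, $\operatorname{tr}[A(G+\tau)^{-1}]=(1-\kappa)\operatorname{tr}(I-R(\theta_M))=O(K)$. So $\mathrm{Var}=O(K/N)$ by (7). Together with (14) and $K/N=\gamma(K^a\tau)K^{1-a}$, this proves the displayed formula of the theorem and part 1.

### C.3 The Variance

Assume the hypotheses of part 2. Put $\omega_t=\operatorname{tr}(W_{N-t}G)$, which is $O(K)$ uniformly in $t$. For a sequence $(a_t)$ of numbers or matrices, write
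$$
\langle a_t\rangle=\frac1{NK}\sum_{t=1}^N\omega_ta_t .
$$

*Step 1: the total weight.* The mean of $\psi_{2n}$ over $n<N$ differs from the mean of $\psi_n$ over $n<2N$ by at most $\psi_{2N}/(2N)$. By (3) and (15),
$$
\frac1N\sum_{n<N}s\psi_n(s)^2=2\varphi_\tau(s)-\varphi_{\tau/2}(s)+O\Big(\frac1{N(s+\tau)}\Big).
$$
Also $|\operatorname{tr}\hat AQ(z)|\le\operatorname{tr}\hat AQ(\operatorname{Re}z)$. The first limit in Lemma C.2, Vitali's theorem and dominated convergence give $\langle1\rangle\to\mathcal V$.

*Step 2: preliminary bounds.* Lemma A.2 gives $C_t\preceq\gamma^2\sum_{n\le t}\sigma_n^2(I-\gamma G)^{2(t-n)}G$. Summing over $t$,
$$
\Big\|\frac1N\sum_{t\le N}C_t\Big\|=O(1). \tag{19}
$$
Let $\mathcal L_t=\mathbb E(\langle x,w^*\rangle-\langle\tilde x,v_t^\circ\rangle)^2$. Then $\mathbb E\|v_t^\circ-v^*\|_G^2\le\mathcal L_t$. By (3), $\mathcal L_t=\operatorname{tr}[H(I-Z^\top\psi_{2t}(G)Z)]$. Since $\psi_{2t}\ge\psi_t$,
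$$
\frac1N\sum_{t<N}\mathcal L_t\le\operatorname{tr}(HR_N)\to0. \tag{20}
$$
Moreover, $Z^\top Z-H\to0$ in trace norm. Indeed, each fixed leading block converges, and the complementary diagonal block has small expected trace. The off-diagonal blocks are controlled by Cauchy–Schwarz. As $\operatorname{tr}D\to0$, the eigenvalues of $G$ converge in $\ell^1$ to $(\lambda_j)$.

*Step 3: the conditional noise.* Put $\bar x=Sx$, $Y_t=\nu_1I+\Lambda C_{t-1}$ and $n_t=\nu_0+\operatorname{tr}(AY_t)$. We claim that
$$
\mathbb E[g_t^2\mid x_t,\tilde x_t]=\nu_0+\bar x_t^\top Y_t\bar x_t+\mathrm{err}_t,\qquad \frac1N\sum_t\|\mathrm{err}_t\|_{L^2}\to0. \tag{21}
$$
Use (6) with equality, together with
$$
\mathbb E[r^2\mid x,\tilde x,v,w^*]=(\langle x,w^*\rangle-\langle\tilde x,v\rangle)^2+(1+\epsilon_l^\times)\sigma^2+\epsilon_l^\times\langle x,w^*\rangle^2+\epsilon_l^+ .
$$
Substitute $v=v^\circ_{t-1}+\delta_{t-1}$ and average over $(w^*,\delta_{t-1})$. The fluctuation contributes exactly $\Lambda\tilde x^\top C_{t-1}\tilde x$.

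Linear forms in $(x,\chi)$ have comparable $L^4$ and $L^2$ norms. For two such forms,
$$
\|L_1^2-L_2^2\|_{L^2}\lesssim\|L_1-L_2\|_{L^2}\|L_1+L_2\|_{L^2}.
$$
By (20), we may thus replace $\langle\tilde x,v^\circ_{t-1}\rangle$ by $\langle x,w^*\rangle$, whose square has prior mean $\|x\|^2$. By (19) and $\operatorname{tr}D\to0$, we may replace the remaining occurrences of $\tilde x$ by $\bar x$. Trace-norm convergence lets us replace $\|x\|^2$ by $\|\bar x\|^2$. This proves (21).

*Step 4: decorrelation.* Let $W=W_n$ with $n\le N$. Then $W\preceq G^{-1}$ and $\operatorname{tr}(WG)=O(K)$. We claim that, uniformly in $n$,
$$
K^{-1}\big(\tilde x^\top W\tilde x-\operatorname{tr}(WG)\big)\to0\quad\text{in }L^1. \tag{22}
$$
The Gaussian part $\bar x^\top W\bar x$ has variance $2\operatorname{tr}[(WA)^2]=O(K)$. For the terms involving $\chi$, consider the two cases of Assumption 4.3.

- Suppose $\|F\|\to0$. We have $D=\kappa G+K^{-a}F$, and $\operatorname{tr}W\le\tau^{-1}\operatorname{tr}(A\psi_N(G))=O(K^{1+a})$ because $\theta>0$. So $\operatorname{tr}(WD)=o(K)$, and these terms are $o(K)$ in $L^1$.
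- Suppose the coordinates are conditionally independent with constant variances. Then $\mathbb E(\bar x^\top W\chi)^2=\operatorname{tr}(WDWA)=O(K)$ and $\operatorname{Var}(\chi^\top W\chi)\lesssim\operatorname{tr}[(WD)^2]=O(K)$.

The variable in (22) is bounded in $L^2$, so it also tends to zero in $L^{4/3}$. Since $\|\nu_0+\bar x^\top Y_t\bar x\|_{L^4}\lesssim n_t$, Hölder's inequality and (21) give
$$
\sum_t\operatorname{tr}(W_{N-t}\Xi_t)=\sum_t\omega_tn_t+o(NK).
$$
Also $0\le\operatorname{tr}(W(\Xi_t-\Sigma_t))\le\mathcal L_{t-1}+\operatorname{tr}(GC_{t-1})$, which is bounded on average. Hence
$$
\frac NK\mathrm{Var}=\langle n_t\rangle+o(1). \tag{23}
$$

*Step 5: closing the recursion.* Let $\mathsf P$ project onto the eigenspaces of $G$ with eigenvalue above $K^{-1/2}$, and let $U=(I-\Lambda\gamma G)^{-1}\mathsf P$. By (1) and $\alpha\ge3$, we have $U\preceq\frac32\mathsf P\preceq\frac32K^{1/2}G$.

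The weights satisfy $\omega_N=0$ and $0\le\omega_t-\omega_{t+1}\le2\gamma\operatorname{tr}A\le2$. Summation by parts and (19) give
$$
\langle\operatorname{tr}U(C_t-C_{t-1})\rangle=O(K^{-1/2}).
$$
Test (5) against $U$ and average. The term with $\bar g_t$ is negligible by (20). Evaluate $\operatorname{tr}(U\Xi_t)$ by (21) and the Gaussian identity
$$
\mathbb E[(\nu_0+\bar x^\top Y_t\bar x)\,\bar x^\top U\bar x]=n_t\operatorname{tr}(UA)+2\operatorname{tr}(UAY_tA).
$$
Exchanging $\bar x$ with $\tilde x$ and $A$ with $G$ costs $o(1)$, by (19) and $\operatorname{tr}D\to0$. We obtain
$$
2\operatorname{tr}(UG\langle C_{t-1}\rangle)=\gamma\langle n_t\rangle\operatorname{tr}(UG)+2\gamma\operatorname{tr}(UG^2\langle Y_t\rangle)+o(1).
$$
Substituting $\Lambda C_{t-1}=Y_t-\nu_1I$ gives
$$
\operatorname{tr}(\mathsf PG\langle Y_t\rangle)=\Big(\nu_1\langle1\rangle+\frac{\Lambda\gamma}2\langle n_t\rangle\Big)\operatorname{tr}(UG)+o(1).
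$$
By Step 2, $\operatorname{tr}((I-\mathsf P)G)\to0$ and $\operatorname{tr}(UG)\to T$. The left side is therefore $\langle n_t\rangle-\nu_0\langle1\rangle+o(1)$. Since $\Lambda\gamma T\le1/2$, we can solve for $\langle n_t\rangle$ and find $\langle n_t\rangle\to\sigma_*^2\mathcal V$. With (23), this proves part 2. ∎

## D Scaling Laws

### D.1 Sharp Quantizers

For sharp quantizers, $(1-\kappa)G-A$ is the sum of the additive increments of Appendix B, each multiplied by a factor in $[1-\kappa,1]$. By (G1), $(M/p)SS^\top\to I$ in operator norm. So $F$ lies between deterministic matrices $(1\pm o(1))K^a\Delta I$.

If $K\asymp K(\Delta)$, then $K^a\Delta+\eta\asymp1$. Hence Assumption 4.2 holds with $k=0$ along any subsequence on which $K/M$, $K^a\tau$ and $K^a\Delta$ converge.

Differentiating $\int_0^\infty(u^a+m)^{-1}du=c_am^{1/a-1}$ in $m$ gives
$$
B(z,z)=\frac{c_a}am^{1/a-1}+X(z,z)\,c_a\Big(1-\frac1a\Big)m^{1/a-2},\qquad m=m(z). \tag{24}
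$$

*Proof of Corollary 4.5.* Choose $K=qM/c_a$. Then $K^a\Delta=1-q$, $K\asymp K(\Delta)$ and $\theta=0$. It suffices to treat subsequences on which $q$ converges, and we denote the limit by $q$ as well. Equation (2) becomes
$$
1=(1-q+z)m+qm^{1/a}.
$$
Thus $m(0)=1$ and $m'(0)=-(1-q+q/a)^{-1}$, so $X(0,0)=q/(a-(a-1)q)$. By (24), $\mathcal B=B(0,0)=c_a/(a-(a-1)q)$. Multiply by $K^{1-a}$ and apply Theorem 4.4(1). ∎

*Proof of Corollary 4.6.* Choose $K=(\gamma N)^{1/a}$, so that $\rho=0$, $\theta=1$ and $X=0$. More generally than needed, let $\gamma N\Delta\to d\ge0$. Then $m(z)=1/(d+z)$. With $\ell=u^{-a}$,
$$
\mathcal B=\int_0^\infty\ell\,\big(1-\ell\varphi_1(\ell+d)\big)^2du. \tag{25}
$$
At $d=0$ this equals
$$
\frac1a\int_0^\infty(1-e^{-\ell})^2\ell^{-2-1/a}d\ell=\frac{\Gamma(1-1/a)}{1+1/a}(2^{1+1/a}-2).
$$
Also $\int\zeta^{-1/a}\Pi(d\zeta)=1/\Gamma(2+1/a)$ and $c_a=\Gamma(1+1/a)\Gamma(1-1/a)$. So $\mathcal V=\Gamma(1-1/a)(2-2^{1/a})/(1+1/a)$. Apply Theorem 4.4(2) with $K/N=\gamma K^{1-a}$. ∎

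Since $\varphi_1(s)=\int_0^1(1-r)e^{-rs}dr$, we have $0<-\varphi_1'(s)\le\min\{1,s^{-2}\}$. Hence (25) has a finite, positive right derivative at $d=0$. This proves the first-order statement at the end of Section 4.4.

### D.2 Proof of Corollary 4.7

Let $r_i=MA_{ii}$. These variables are independent and identically distributed, and $D=\Delta_P\operatorname{diag}(\Phi_P(r_i))$.

*The variance profile.* A point $u$ between adjacent grid points $u_-$ and $u_+$ has rounding variance $(u-u_-)(u_+-u)$. Its average over the cell is $(u_+-u_-)^2/6$. Integrate against the Gaussian density and let $P\to\infty$. Locally uniformly in $r>0$, $\Phi_P(r)$ converges to $1/6$ for INT and to $\frac16\mathbb E\,4^{\lfloor\log_2(\sqrt r|\mathsf g|)\rfloor}$ for FP.

For INT, $\Phi_P(r)=\Phi_0(4^Pr)$, where $\Phi_0$ is continuous and positive, with $\Phi_0(0)=1/4$ and $\Phi_0(\infty)=1/6$. For FP, $\Phi_P(4r)=4\Phi_P(r)$. Hence, uniformly in $P$,
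$$
\Phi_P(r)\asymp1\ \ (\text{INT}),\qquad\Phi_P(r)\asymp r\ \ (\text{FP}). \tag{26}
$$

*Assumption 3.4.* We have $|\chi_i|\le2^{-P}M^{-1/2}$ for INT and $|\chi_i|\le2^{-P}|(Sx)_i|$ for FP. By (26), $\mathbb E\chi_i^4\lesssim D_{ii}^2$. Conditional independence gives
$$
\mathbb E\langle\chi,v\rangle^4\le3\sum_{i,j}v_i^2v_j^2\,\mathbb E[\chi_i^2\chi_j^2]\lesssim\|v\|_D^4 .
$$
So all linear forms in $(x,\chi)$ have comparable $L^4$ and $L^2$ norms. Cauchy–Schwarz gives the first moment condition for $U$ of rank one, and linearity gives it for all $U$. The second follows in the same way from
$$
\mathbb E[\xi^2\mid x,\tilde x,w^*]=\sigma^2+(\langle x,w^*\rangle-\langle\tilde x,v^*\rangle)^2,
$$
since the last linear form has $L^2$ norm at most $\|h\|$.

*Assumption 4.2(b).* Take $k=\lceil\log M\rceil$ and $r_i^{(k)}=M\sum_{j\le k}\lambda_jS_{ij}^2$. Apply (G2) to each row with $r=2\sqrt{\log M}$. With probability tending to one, for all $i$,
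$$
0\le r_i-r_i^{(k)}\le Ck^{1-a},\qquad r_i\le C\log M .
$$
Let $F_\pm$ be diagonal, with $i$th entry equal to $K^a\Delta_P$ times the maximum or minimum of $\Phi_P$ on $[r_i^{(k)},r_i^{(k)}+Ck^{1-a}]$. Then $F_-\preceq F\preceq F_+$ and $k(1+\|F_+\|)=O(\log^2M)=o(K)$.

The diagonal entries are independent and identically distributed, and they converge in law to $d\cdot\lim\Phi_P(\mathsf r)$. So both spectral distributions converge to $\mu$.

It remains to check the inverse-square condition. If $d=0$, then $\eta\asymp1$ and it is immediate. If $d>0$, then (26) gives $(F_-)_{ii}\gtrsim\min\{1,r_i^{(5)}\}$. A chi-square variable with five degrees of freedom has a finite inverse second moment, so the law of large numbers gives the condition.

*The two formulas.* For part 1, take $K=\Delta_P^{-1/a}$. Then $\rho=\theta=0$, $X=0$ and $m(0)=\mathbb E[1/\Phi_P(\mathsf r)]$. Apply (24) and Theorem 4.4(1). For part 2, $\mu$ is the point mass at $d/6$, and the proof of Corollary 4.5 applies with $\Delta=\Delta_P/6$. In both parts $K\gtrsim M^{1/a}$, so the growth condition on $K$ holds. ∎
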